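# Guaranteed Separation of Speed-Limited Vehicles on a Translating Closed Path: An Isoperimetric Bound and the Exact Capacity of the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far apart several vehicles can stay while following the same moving path. The path is a closed curve of length $L$ in three dimensions. It translates with a target whose speed is at most $\rho$ and whose future motion is unknown. The vehicles remain exactly on the path, travel in the same direction, and choose speeds in $[v_-,v_+]$, where $v_->\rho$. Turn rates and accelerations are not limited. With $\varepsilon=(v_+-v_-)/\rho$, it is proved that no path and no control law guarantee a separation greater than $\varepsilon L/2\pi$. For two vehicles and $\varepsilon\le2$, the circle attains this bound. For three vehicles and $0<\varepsilon<\sqrt3$, the circle misses it by a factor greater than $\sqrt3$, while suitable space curves come arbitrarily close. A necessary and sufficient condition for guaranteeing a given along-path spacing is obtained for every closed path and fleet size. On the circle it yields a formula for the largest fleet and an optimal feedback law.

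## I. Introduction

### A. Motivation

In Moving Path Following (MPF), a vehicle follows a curve attached to a moving target. Jain, Sousa and Aguiar [1] study this problem in three dimensions for vehicles, such as fixed-wing aircraft, whose speed lies between two positive limits. They treat one vehicle, take its speed to be constant, and leave the feasibility of the path to a planner.

In convoy protection, several vehicles may share the path. On a stationary path, equal speeds preserve their spacing. On a moving path, the rate at which a vehicle advances depends on the angle between the local tangent and the target velocity. A maneuvering target can therefore compress the fleet, and the vehicles can resist only within their speed range. This raises the question studied here: *what separation can be guaranteed, and which path is best?*

### B. Related Work

MPF for a single aircraft is developed in [1], [2]. Cooperative MPF is treated in [3] without a minimum speed. The closest earlier work is that of Wang, Wang and Zhu [4], who give sufficient conditions for asymptotic stability under speed constraints. Coordination on a stationary path under speed and turn constraints is studied in [5], and the feasibility of rigid formations in [6].

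In standoff tracking, phases on a circle are regulated through airspeed [7], [8]. Constant-speed aircraft can instead adjust their phases by leaving the circle [9]. If $v_+-v_-\ge2\rho$, any spacing can be held, because the common along-path rate $(v_++v_-)/2$ is admissible by the triangle inequality. The cited works concern prescribed formations. They do not appear to determine the best guarantee over all control laws when the speed range is smaller.

Several ideas used below are known. Safety against an opponent is described by invariant sets in [10], and order-preserving dynamics are exploited for this purpose in [11]. The description of sublattices by pairwise constraints is studied in [12]. Theorem 2 adapts the chord argument behind Gromov's distortion bound (see [13]) and uses Horn's lemma [14].

### C. Contributions

All results concern the kinematic model of Section II, with exact following, a translating path and no preview of the target.

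1. Guaranteed along-path spacing on any closed path is characterized by $N-1$ functions of one variable, where $N$ is the number of vehicles (Theorem 1).
2. Guaranteed separation never exceeds $\varepsilon L/2\pi$. The circle attains this value for $N=2$ and $\varepsilon\le2$ (Theorem 2).
3. The capacity of the circle is found exactly for every spacing and speed range (Theorem 3). For $\sqrt3<\varepsilon<2$ and small spacing, it exceeds that of every formation with constant offsets.
4. For $N\ge3$ and $0<\varepsilon<\sqrt3$, explicit space curves outperform the circle. For $N=3$ they show that the bound in item 2 is sharp (Theorem 4).

Section II sets up the problem, and Section III contains the results and proofs. Section IV evaluates the formulas, and Section V concludes.

*Definitions and Notations –* Vectors in $\mathbb R^3$ are boldface, and $\|\cdot\|$ is the Euclidean norm. A dot denotes a time derivative and a prime denotes a derivative in arc length. Relations involving derivatives of Lipschitz functions hold almost everywhere.

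## II. MPF Separation Problem Formulation

Let $\mathbf p_d:\mathbb R\to\mathbb R^3$ be an $L$-periodic $C^2$ path parameterized by arc length, with unit tangent $\boldsymbol\tau=\mathbf p_d'$. Self-intersections are allowed. The target has position $\mathbf p_t$ and velocity $\mathbf u=\dot{\mathbf p}_t$. Each of $N\ge2$ vehicles satisfies

$$\mathbf p_i=\mathbf p_t+\mathbf p_d(s_i),\qquad \dot s_i>0,\qquad v_-\le\|\dot{\mathbf p}_i\|\le v_+ .\tag{1}$$

**Assumption 1.** The target velocity may be any locally Lipschitz function on $[0,\infty)$ with $\|\mathbf u\|\le\rho$, where $0<\rho<v_-\le v_+$.

This assumption is in force throughout, and $\varepsilon:=(v_+-v_-)/\rho$.

### A. Along-Path Kinematics

The equation $\|\mathbf u+\sigma\boldsymbol\tau(s)\|=v_\pm$ has one negative root and one positive root. The positive root is

$$\sigma_\pm(s,\mathbf u)=-\mathbf u\cdot\boldsymbol\tau(s)+\sqrt{v_\pm^2-\|\mathbf u\|^2+(\mathbf u\cdot\boldsymbol\tau(s))^2}.$$

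The constraints in (1) are therefore equivalent to

$$\sigma_-(s_i,\mathbf u)\le\dot s_i\le\sigma_+(s_i,\mathbf u).\tag{2}$$

Both functions are Lipschitz and take values in $[v_--\rho,\,v_++\rho]$. Differentiation gives $|\partial_s\sigma_\pm|\le2\rho\kappa$, where $\kappa=\max\|\boldsymbol\tau'\|$.

### B. Fleet Kinematics

Overtaking would cause a collision, so the cyclic order is fixed. A *configuration* is a nondecreasing sequence $(s_i)_{i\in\mathbb Z}$ with $s_{i+N}=s_i+L$. A *motion* is a Lipschitz curve of configurations satisfying (2).

A *strategy* selects an initial configuration and assigns to each target velocity a motion starting there. It must be causal: if two target velocities agree on $[0,t]$, then so do the motions. Centralized control and unlimited memory are allowed.

**Problem 1 (Guaranteed Separation).** A strategy *guarantees spacing* $\delta>0$ if $s_{i+1}-s_i\ge\delta$ for all $i$. It *guarantees separation* $d>0$ if $\|\mathbf p_i-\mathbf p_j\|\ge d$ whenever $i\not\equiv j\pmod N$. In each case the inequality must hold at all times and for every target velocity. Determine which $\delta$ and $d$ can be guaranteed.

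## III. Separation in 3D Moving Path Following

The main tool is a family of maps $\phi_k$. When a vehicle is at $s$, the vehicle $k$ places ahead will be kept at or beyond $\phi_k(s)$.

**Definition 1 (Barrier family).** A barrier family consists of increasing bi-Lipschitz maps $\phi_k:\mathbb R\to\mathbb R$, $k\in\mathbb Z$, such that

$$\phi_0(s)=s,\qquad \phi_{k+N}(s)=\phi_k(s+L)=\phi_k(s)+L,\qquad \phi_{k+l}\ge\phi_k\circ\phi_l,\tag{3}$$

$$\rho\,\big\|\phi_k'(s)\,\boldsymbol\tau(\phi_k(s))-\boldsymbol\tau(s)\big\|\le v_+-v_-\phi_k'(s).\tag{4}$$

The family is determined by $\phi_1,\dots,\phi_{N-1}$. Condition (4) is explained by the next property, which is a form of Ptolemy's inequality together with its equality case.

**Property 1.** Let $s,\bar s\in\mathbb R$ and $\lambda>0$. Then $\lambda\sigma_-(s,\mathbf u)\le\sigma_+(\bar s,\mathbf u)$ for all $\|\mathbf u\|\le\rho$ if and only if

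$$\rho\|\lambda\boldsymbol\tau(\bar s)-\boldsymbol\tau(s)\|\le v_+-\lambda v_- .$$

*Proof.* Write $\boldsymbol\tau=\boldsymbol\tau(s)$, $\bar{\boldsymbol\tau}=\boldsymbol\tau(\bar s)$ and $\sigma=\sigma_-(s,\mathbf u)$. The inequality $\lambda\sigma\le\sigma_+(\bar s,\mathbf u)$ is equivalent to $\|\mathbf u+\lambda\sigma\bar{\boldsymbol\tau}\|\le v_+$. It thus suffices to show that

$$\max_{\|\mathbf u\|\le\rho}\|\mathbf u+\lambda\sigma\bar{\boldsymbol\tau}\|=\lambda v_-+\rho\|\lambda\bar{\boldsymbol\tau}-\boldsymbol\tau\|.\tag{5}$$

Choose a two-dimensional subspace $P$ containing both tangents. Let $Q$ be the rotation about its normal with $Q\bar{\boldsymbol\tau}=\boldsymbol\tau$. The vector $\mathbf w=\mathbf u+\sigma\boldsymbol\tau$ has norm $v_-$, and

$$Q(\mathbf u+\lambda\sigma\bar{\boldsymbol\tau})=\lambda\mathbf w+(Q-\lambda I)\mathbf u .$$

On $P\cong\mathbb C$, the map $Q-\lambda I$ is multiplication by a number $\zeta$ with $|\zeta|=\|\boldsymbol\tau-\lambda\bar{\boldsymbol\tau}\|$. On the normal it is multiplication by $1-\lambda$, and $|1-\lambda|\le|\zeta|$. This proves "$\le$" in (5), with equality if $\zeta=0$.

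If $\zeta\ne0$, let $\mathbf u$ traverse the circle of radius $\rho$ in $P$. Then $\zeta\mathbf u$ winds once around the origin. The vector $\mathbf w\in P$ does not wind, because $\mathbf w\cdot\boldsymbol\tau>0$. Hence the two vectors have the same direction for some $\mathbf u$, and equality holds there. ∎

**Theorem 1 (Barrier Characterization).** *Consider any closed path and any $N\ge2$.*

*(a) Spacing $\delta$ can be guaranteed if and only if there is a barrier family with $\phi_1(s)\ge s+\delta$ for all $s$.*

*(b) If separation $d$ can be guaranteed, there is a barrier family with $\|\mathbf p_d(\phi_1(s))-\mathbf p_d(s)\|\ge d$ for all $s$.*

*Proof.* *Step 1: Limit configurations –* Fix a strategy. Let $\Omega$ be the set of all limits of sequences of configurations $(s^n_{i+j_n}(t_n))_{i\in\mathbb Z}$. Here $s^n$ is the response to some target velocity $\mathbf u^n$, the $j_n$ are integers, and $t_n\to\infty$.

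The set $\Omega$ is closed and invariant under index shifts. It is nonempty, since $j_n$ can be chosen with $s^n_{j_n}(t_n)\in[0,L]$. Any guaranteed spacing or separation holds on $\Omega$.

Fix $x\in\Omega$, a sequence defining it, and a constant vector $\mathbf u$ with $\|\mathbf u\|\le\rho$. Modify $\mathbf u^n$ after $t_n$ so that it moves linearly to $\mathbf u$ in time $1/n$ and then stays there. By causality, the response up to $t_n$ is unchanged.

The curves $t\mapsto(s^n_{i+j_n}(t_n+t))_i$ are uniformly Lipschitz. A subsequence therefore converges locally uniformly to a curve $y:\mathbb R\to\Omega$ with

$$y(0)=x,\qquad v_--\rho\le\dot y_i\le v_++\rho .$$

Passing to the limit in the integrated form of (2) shows that, for $t\ge0$, the curve $y$ is a motion under the constant velocity $\mathbf u$.

*Step 2: Necessity –* Define

$$\phi_k(s)=\min\{x_k:\ x\in\Omega,\ x_0=s\}.$$

The set is compact, and it is nonempty because $y_0$ maps onto $\mathbb R$. The identities in (3) follow from the definition of a configuration and from shift invariance.

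Let $x$ attain $\phi_k(s)$, and let $y$ be a curve from Step 1. Then

$$\phi_k(y_0(t))\le y_k(t)\quad\text{for all }t\in\mathbb R,\tag{6}$$

with equality at $t=0$. Put $\Lambda=(v_++\rho)/(v_--\rho)$. Positive times in (6) give $\phi_k(\bar s)-\phi_k(s)\le\Lambda(\bar s-s)$ for $\bar s>s$. Negative times give $\phi_k(s)-\phi_k(\bar s)\ge(s-\bar s)/\Lambda$ for $\bar s<s$. Since $s$ is arbitrary, $\phi_k$ is increasing and bi-Lipschitz.

If $\phi_k$ is differentiable at $s$, letting $t\downarrow0$ in (6) gives

$$\phi_k'(s)\,\sigma_-(s,\mathbf u)\le\sigma_+(\phi_k(s),\mathbf u)\quad\text{for all }\|\mathbf u\|\le\rho .\tag{7}$$

By Property 1, this is equivalent to (4).

Finally, if $x$ attains $\phi_{k+l}(s)$, shift invariance and monotonicity give $x_{k+l}\ge\phi_k(x_l)\ge\phi_k(\phi_l(s))$. Thus $(\phi_k)$ is a barrier family. Every pair $(s,\phi_1(s))$ occurs as $(x_0,x_1)$ in $\Omega$, which proves (b) and necessity in (a).

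*Step 3: Existence of safe motions –* Conversely, take a barrier family with $\phi_1(s)\ge s+\delta$. Let $\mathcal K$ be the set of configurations satisfying $x_{i+k}\ge\phi_k(x_i)$ for all $i,k$. It contains $(\phi_i(0))_i$, is closed, and is preserved by componentwise maxima. All its members have spacing at least $\delta$.

Fix a target velocity, a time $t_0$ and $x\in\mathcal K$. Let $\xi_i^\pm$ solve $\dot\xi=\sigma_\pm(\xi,\mathbf u)$ with $\xi(t_0)=x_i$. For $t\ge t_0$, set

$$z_i(t)=\min_k\phi_k^{-1}\big(\xi^+_{i+k}(t)\big).$$

The minimized expression is $N$-periodic in $k$, and $z(t_0)=x$. By (3), for every $k$,

$$\phi_k(\phi_l(z_i))\le\phi_{k+l}(z_i)\le\xi^+_{i+l+k}.$$

Hence $\phi_l(z_i)\le z_{i+l}$, so $z(t)\in\mathcal K$.

The function $\xi_i^-$ is bi-Lipschitz in time. Thus (7) shows that $\psi=\phi_k\circ\xi_i^-$ satisfies $\dot\psi\le\sigma_+(\psi,\mathbf u)$. Since $\psi(t_0)\le x_{i+k}$, scalar comparison gives $\psi\le\xi^+_{i+k}$. Consequently $\xi_i^-\le z_i\le\xi_i^+$.

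Now restart this construction every $1/n$ time units. The resulting curves lie in $\mathcal K$ and are uniformly Lipschitz. On each step they satisfy the integrated form of (2) up to $O(n^{-2})$. A subsequential limit is a motion that starts at $x$ and stays in $\mathcal K$.

*Step 4: Causal selection –* Fix an initial point of $\mathcal K$. Given $\mathbf u$, let $\mathcal S$ be the set of Lipschitz curves in $\mathcal K$ from that point with $0\le\dot y_i\le\sigma_+(y_i,\mathbf u)$. This set contains the constant curve and is uniformly Lipschitz. It is closed under maxima and locally uniform limits, so it contains its pointwise supremum $\hat y$.

Any member of $\mathcal S$ can be stopped at time $t$. Hence $\hat y$ on $[0,t]$ depends only on $\mathbf u$ on $[0,t]$.

Following $\hat y$ until $t_0$, and then a motion from Step 3, gives another member of $\mathcal S$. Maximality therefore implies $\dot{\hat y}_i\ge\sigma_-(\hat y_i,\mathbf u)$ at every time $t_0$ where $\hat y$ is differentiable. Thus $\mathbf u\mapsto\hat y$ is a strategy guaranteeing spacing $\delta$. ∎

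For translations $\phi_k(s)=s+c_k$, Definition 1 becomes

$$c_0=0,\qquad c_{k+N}=c_k+L,\qquad c_{k+l}\ge c_k+c_l,\qquad \max_s\|\boldsymbol\tau(s+c_k)-\boldsymbol\tau(s)\|\le\varepsilon.\tag{8}$$

In this case there is an explicit control law.

**Property 2.** Let $(c_k)$ satisfy (8) with $c_1>0$. Put $e_{ij}=s_j-s_i-c_{j-i}$ and choose $\mu\ge2\rho\kappa$. From any configuration with all $e_{ij}\ge0$, the feedback

$$\dot s_i=\min_{i\le j<i+N}\big\{\sigma_+(s_j,\mathbf u)+\mu e_{ij}\big\}\tag{9}$$

satisfies (2) and keeps all $e_{ij}\ge0$. Equal spacing is one such initial configuration.

*Proof.* The right side of (9) is Lipschitz in the state, so solutions are unique and global. The expression in braces is $N$-periodic in $j$, so the minimum may be taken over all $j\in\mathbb Z$.

Superadditivity gives $e_{il}\le e_{ij}+e_{jl}$. Taking for $l$ a minimizing index of vehicle $j$ yields $\dot s_i\le\dot s_j+\mu e_{ij}$. Thus $\dot e_{ij}\ge-\mu e_{ij}$, and nonnegativity is preserved.

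The choice $j=i$ gives the upper bound in (2). The lower bound follows from Property 1 with $\lambda=1$, since

$$\sigma_+(s_j,\mathbf u)+\mu e_{ij}\ge\sigma_+(s_i+c_{j-i},\mathbf u)\ge\sigma_-(s_i,\mathbf u).$$

Finally, $Nc_k\le c_{Nk}=kL$, so equal spacing has all $e_{ij}\ge0$. ∎

On a circle of length $L$, one has $\|\boldsymbol\tau(s+c)-\boldsymbol\tau(s)\|=2|\sin(\pi c/L)|$. For $\varepsilon\le2$, the last condition in (8) then reads

$$c_k\in[-a,a]+L\mathbb Z,\qquad a:=\frac L\pi\arcsin\frac\varepsilon2 .\tag{10}$$

**Theorem 2 (Isoperimetric Bound).** *On any closed path of length $L$, and for any $N\ge2$, a guaranteed separation $d$ satisfies*

$$d\le\frac{v_+-v_-}{\rho}\cdot\frac{L}{2\pi}.\tag{11}$$

*For $N=2$ and $0<\varepsilon\le2$, equality is attained on the circle.*

*Proof.* *Step 1: Length of the chord curve –* Take $\phi_1$ from Theorem 1(b), and put $\mathbf c(s)=\mathbf p_d(\phi_1(s))-\mathbf p_d(s)$. This is a closed Lipschitz curve with $\|\mathbf c\|\ge d$. Since $\int_0^L\phi_1'\,ds=L$, integrating (4) gives

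$$\int_0^L\|\mathbf c'\|\,ds\le\varepsilon L .$$

*Step 2: Turning of the chord –* For any unit vector $\mathbf e$, one has $\mathbf e\cdot\mathbf c(s)\le0$ at a maximizer $s$ of $\mathbf e\cdot\mathbf p_d$. Hence $\mathbf c/\|\mathbf c\|$ lies in no open hemisphere. Horn's lemma [14] states that a closed rectifiable curve of length less than $2\pi$ on the unit sphere lies in an open hemisphere. Therefore

$$2\pi\le\int_0^L\big\|(\mathbf c/\|\mathbf c\|)'\big\|\,ds\le\frac1d\int_0^L\|\mathbf c'\|\,ds\le\frac{\varepsilon L}{d}.$$

*Step 3: Equality –* For $N=2$ on the circle, the sequence $c_{2j}=jL$, $c_{2j+1}=jL+a$ satisfies (8), because $2a\le L$. The law (9) keeps $a\le s_1-s_0\le L-a$. The distance between the vehicles is then at least $(L/\pi)\sin(\pi a/L)=\varepsilon L/2\pi$. ∎

**Remark 1.** Vehicles sharing one constant speed have $\varepsilon=0$. They cannot guarantee any positive separation on any closed path, however small $\rho>0$ is.

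**Theorem 3 (Capacity of the Circle).** *Let the path be a circle of length $L$, and let $\delta>0$. For $\varepsilon<2$, take $a$ from (10) and set*

$$b=L-2a,\qquad M=\Big\lfloor\frac ab\Big\rfloor,\qquad n_0=\Big\lfloor\frac a\delta\Big\rfloor,\qquad n_1=\Big\lfloor\frac{a-Mb}\delta\Big\rfloor .$$

*A fleet of $N\ge2$ vehicles can guarantee spacing $\delta$ if and only if $N\le N^*$, where*

$$N^*=\begin{cases}n_0+1,&\varepsilon<\sqrt3,\\[3pt] \min\Big\{\big\lfloor\frac L\delta\big\rfloor,\ 2n_0+2-\max\Big(\big\lceil\frac{n_0+1}{M+1}\big\rceil,\big\lceil\frac{n_0-n_1}{M}\big\rceil\Big)\Big\},&\sqrt3\le\varepsilon<2,\\[5pt] \big\lfloor\frac L\delta\big\rfloor,&\varepsilon\ge2.\end{cases}\tag{12}$$

*Whenever $N\le N^*$, a law of the form (9), started from equal spacing, achieves the guarantee.*

*Proof.* The condition $N\delta\le L$ is clearly necessary. For $\varepsilon\ge2$ it is sufficient, because $c_k=kL/N$ satisfies (8). Assume from now on that $\varepsilon<2$, and note that $M=0$ exactly when $\varepsilon<\sqrt3$.

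*Step 1: Reduction to translations –* Suppose spacing $\delta$ is guaranteed. Take a barrier family from Theorem 1(a), and let $c_k=\min_s(\phi_k(s)-s)$. The first three conditions in (8) follow from (3), and $c_1\ge\delta$.

Suppose that some $c_k$ violates (10), and let $s_*$ attain its minimum. Property 1 gives a vector $\mathbf u$ with $\sigma_-(s,\mathbf u)>\sigma_+(\phi_k(s),\mathbf u)$ at $s=s_*$, and hence near $s_*$. By (7), $\phi_k'<1$ near $s_*$, which contradicts minimality.

Together with Property 2, this shows that spacing $\delta$ can be guaranteed exactly when (8) has a solution with $c_1\ge\delta$. Any such sequence is increasing.

*Step 2: Upper bound –* Let $n$ be the largest index with $c_n\le a$, so that $0\le n<N$. Put

$$m=N-1-n,\qquad h=N-2m=2n+2-N .$$

By (10), $c_{n+1}\ge L-a$, that is, $c_{-m}\ge-a$. Hence $c_h\ge L+2c_{-m}\ge b>0$, and so $h\ge1$. For each integer $j$ with $0\le jh\le n$, superadditivity gives

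$$a\ge c_n\ge jb+(n-jh)\delta .$$

The value $j=M+1$ is impossible, since $(M+1)b>a$. Using also $j=0$, and $j=M$ when $Mh\le n$, one obtains

$$n\le n_0,\qquad n+1\le(M+1)h,\qquad n-Mh\le n_1 .\tag{13}$$

For $0\le n\le n_0$, let $H(n)$ be the least integer $h$ satisfying (13). If $M=0$, then $n_1=n_0$ and $H(n)=n+1$. Otherwise,

$$H(n)=\max\Big(\Big\lceil\frac{n+1}{M+1}\Big\rceil,\Big\lceil\frac{n-n_1}M\Big\rceil\Big).$$

In both cases, $1\le H(n)\le n+1$ and $H(n+1)\le H(n)+1$. Therefore $N=2n+2-h\le2n_0+2-H(n_0)$, which proves $N\le N^*$.

*Step 3: Construction –* Let $2\le N\le N^*$. Then $N\delta\le L$. For $M=0$, this follows from $N\delta\le2(N-1)\delta\le2a$.

Take $n=\min\{n_0,N-1\}$, and define $m$ and $h$ as in Step 2. Then $H(n)\le h\le n+1$, so (13) holds. Since $m=n+1-h$, one has $0\le m\le n$ and $m\le Mh$. It follows that

$$mL=2ma+mb\le2ma+ha=Na .$$

Moreover,

$$(n-jh)\delta+jb\le a\quad\text{for all real }j\in[0,M],\tag{14}$$

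because the left side is affine in $j$ and (13) covers both endpoints. Define

$$c_k=\sup\{p\delta-qa+rL:\ p,q\in\mathbb Z_{\ge0},\ r\in\mathbb Z,\ p-qm+rN=k\}.$$

The set is nonempty. Its elements are at most $kL/N$, because $\delta\le L/N$ and $a\ge mL/N$. Thus $c_k$ is finite and $c_0=0$. By construction, the sequence is superadditive and satisfies

$$c_{k+N}=c_k+L,\qquad c_1\ge\delta,\qquad c_{n+1}\ge L-a .$$

It remains to prove $c_n\le a$. Monotonicity then places $c_0,\dots,c_n$ in $[0,a]$ and $c_{n+1},\dots,c_N$ in $[L-a,L]$, which gives (10).

*Step 4: Verification –* Let $p-qm+rN=n$ with $p,q\ge0$. If $r\le0$, then

$$p\delta-qa+rL=n\delta+q(m\delta-a)+r(L-N\delta)\le n\delta\le a .$$

If $r\ge1$, put $g=q-2r+1$, so that $p=gm+h-1-rh$. The condition $p\ge0$ gives $gm>(r-1)h\ge0$. Hence $g\ge1$, and $r\le gM$ because $m\le Mh$. Also $p\le gn-rh$, because $n=m+h-1$. Applying (14) with $j=r/g$ yields

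$$p\delta-qa+rL=p\delta+rb-(g-1)a\le g\big[(n-jh)\delta+jb\big]-(g-1)a\le a .$$

Thus (8) holds, and Property 2 completes the proof. ∎

**Remark 2.** For $\varepsilon<2$, formula (12) and the inequality $a<(M+1)b$ give

$$\lim_{\delta\to0}\delta N^*=\max\{a,\ 4a-L\}.$$

For comparison, consider a formation with constant offsets. By Property 1, every pair must be within arc distance $a$, since otherwise the target can force its offset to change.

Suppose $\delta\le b/2$, and mark the vehicles and their antipodes. Each vehicle is at arc distance at least $b/2$ from each antipode. The marks cut the circle into $2N$ arcs of length at least $\delta$, and at least two of these have length at least $b/2$. Hence $(2N-2)\delta+b\le L$, that is, $N\le n_0+1$.

Constant offsets are therefore suboptimal when $\sqrt3<\varepsilon<2$ and $\delta$ is small. They lose a factor approaching two when first $\delta\to0$ and then $\varepsilon\to2$.

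For $0<\varepsilon<\sqrt3$, Theorem 3 shows that the best separation on the circle is

$$d_N^{\circ}=\frac L\pi\sin\frac{\alpha}{N-1},\qquad\alpha=\arcsin\frac\varepsilon2 .$$

The next construction does better. The vehicles form a regular polygon that rotates slowly about its axis while shuttling along that axis.

**Theorem 4 (Three-Dimensional Paths).** *Let $N\ge3$, $0<\varepsilon<\sqrt3$ and $0<\eta<1$. There is a smooth closed path of length $L$ on which (9) guarantees separation $(1-\eta)d_N$, where*

$$d_N=\frac{\varepsilon L}{2\pi}\cdot\frac{\sin(\pi/N)}{\sin(\pi\lfloor N/2\rfloor/N)}>\frac{9}{2\pi}\,d_N^\circ .$$

*For $N=3$, the supremum of guaranteed separations over all closed paths of length $L$ is exactly $\varepsilon L/2\pi$, which exceeds $\sqrt3\,d_3^\circ$.*

*Proof.* *Step 1: The path –* Set

$$\nu=\frac{\varepsilon}{2\sin(\pi\lfloor N/2\rfloor/N)}<1,\qquad \ell=\frac L{2N},\qquad R=\frac{(1-\eta)\nu L}{2\pi}.$$

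Choose a smooth $\ell$-periodic function $\chi:\mathbb R\to[0,\nu]$ that has mean $(1-\eta)\nu$ and vanishes on an open interval $J\subset(0,\ell)$. Choose a smooth function $\beta$ with $\beta(s+\ell)=\beta(s)+\pi$ that takes values in $\pi\mathbb Z$ outside $J+\ell\mathbb Z$. Put $\theta(s)=R^{-1}\int_0^s\chi$. Identifying $\mathbb R^3$ with $\mathbb C\times\mathbb R$, define

$$\mathbf p_d(s)=\big(Re^{\mathrm i\theta(s)},0\big)+\int_0^s\big(\sin\beta,\ \sqrt{1-\chi^2}\cos\beta\big).$$

Since $\chi\sin\beta=0$ everywhere, $\|\mathbf p_d'\|=1$. The integrand changes sign under a shift by $\ell$, so the integral has period $L/N$. Also $\theta(s+L/N)=\theta(s)+2\pi/N$. The path is therefore closed and has length $L$.

*Step 2: The separation –* For $c_k=kL/N$,

$$\|\boldsymbol\tau(s+c_k)-\boldsymbol\tau(s)\|=2\chi(s)|\sin(\pi k/N)|\le\varepsilon,$$

so (8) holds. Here $e_{ij}=-e_{ji}$, so (9) preserves equal spacing exactly. The vehicles form a regular $N$-gon with side $2R\sin(\pi/N)=(1-\eta)d_N$.

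*Step 3: Comparison –* Since $\alpha<\pi/3$ and $(N-1)\sin(\pi/N)$ increases with $N$,

$$\frac{d_N}{d_N^\circ}\ge\frac{\sin\alpha}{\alpha}\,(N-1)\sin\frac\pi N>\frac{3\sqrt3}{2\pi}\cdot\sqrt3=\frac9{2\pi}.$$

For $N=3$, the value $d_3=\varepsilon L/2\pi$ matches the upper bound (11). Moreover, $d_3/d_3^\circ=2\cos(\alpha/2)>\sqrt3$. ∎

**Remark 3.** The upper bounds remain valid if the vehicles also have turn-rate or acceleration limits, since such limits only remove strategies. The constructions do not account for these limits, and the curvature in Theorem 4 grows as $\eta\to0$. Theorem 3 is unchanged if $\mathbf u$ is restricted to the plane of the circle, as for a ground target below a horizontal orbit. Indeed, that plane can serve as $P$ in Property 1.

## IV. Numerical Results

The values in this section are evaluations of the formulas above; no simulation is involved. Take a circle with $L=1200$ m, and let $\delta=50$ m, $\rho=5$ m/s and $v_-=12$ m/s.

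| $v_+$ [m/s] | 14 | 17 | 20 | 21 | 21.5 | 21.9 | 22 |
|---|---|---|---|---|---|---|---|
| $\varepsilon$ | 0.4 | 1 | 1.6 | 1.8 | 1.9 | 1.98 | 2 |
| $a$ [m] | 76.9 | 200 | 354.2 | 427.7 | 478.7 | 545.9 | 600 |
| Capacity $N^*$ | 2 | 5 | 8 | 11 | 15 | 20 | 24 |
| Upper bound for constant offsets | 2 | 5 | 8 | 9 | 10 | 11 | 24 |

A circle that holds 24 vehicles when stationary holds only five when the speed range equals the target's top speed.

Variable offsets already help with four vehicles. At $\varepsilon=\sqrt3$, the sequence $(c_1,c_2,c_3)=(L/6,\,L/3,\,2L/3)$ satisfies (8). The law (9) then keeps every gap between 200 m and 400 m. By Remark 2, constant offsets allow a spacing of at most $L/9\approx133$ m.

For three vehicles and $\varepsilon=1$, the best separation on this circle is about 98.9 m. The paths of Theorem 4, with the same length, approach the universal limit of about 191.0 m.

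## V. Conclusion

For vehicles that stay exactly on a translating closed path and have no preview of the target, guaranteed separation is at most $(v_+-v_-)L/(2\pi\rho)$. The circle attains this bound for two vehicles when $\varepsilon\le2$, and space curves approach it for three vehicles when $\varepsilon<\sqrt3$. The capacity of the circle was determined for every spacing and speed range, together with an optimal feedback law. The best path for four or more vehicles remains open, as do the exact values with turn-rate limits or advance knowledge of the target's motion.
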